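# Bandits in metric spaces: lower bounds that hold at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Lipschitz bandit problem on a compact metric space, Kleinberg, Slivkins and Upfal determined the best regret exponent with instance-dependent constants. Their lower bound provides an instance on which regret is large infinitely often. We ask how large regret can be forced to be at *all* large times, and find that the answer is governed by Hausdorff dimension. Some algorithm has regret $t^{1/2+o(1)}$ infinitely often on every instance if and only if the Hausdorff dimension is at most $1/2$. Some exponent below $1$ is attainable in this sense if and only if the dimension is finite. We determine the worst possible exponent for each positive value of the dimension. On the unit interval the familiar exponent $2/3$ is replaced by a number between $0.5105$ and $0.5162$. We also find the price that an algorithm pays at other times for this improvement.

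## 1 Introduction

In the *Lipschitz MAB problem*, an algorithm is given a metric space $(X,\mathcal D)$ whose points are called arms. In round $t$ it plays an arm $x_t$ and receives an independent payoff in $[0,1]$ with mean $\mu(x_t)$. The payoff function $\mu$ is unknown and $1$-Lipschitz. Throughout, $X$ is compact and has diameter at most $1$. Algorithms may be randomized, and are not given a time horizon. The regret is
$$R(t)=t\,\max\mu-\mathbb E\sum_{i\le t}\mu(x_i).$$

On a fixed instance, regret need not grow at a steady rate. We therefore attach two exponents to an algorithm $\mathcal A$:
$$\overline\gamma(\mathcal A)=\sup_{\text{instances}}\ \limsup_{t\to\infty}\frac{\log(1+R(t))}{\log t},\qquad 
\underline\gamma(\mathcal A)=\sup_{\text{instances}}\ \liminf_{t\to\infty}\frac{\log(1+R(t))}{\log t}.$$
Let $\overline\gamma(X)$ and $\underline\gamma(X)$ be their infima over all algorithms. The first is the exponent that one instance can force infinitely often. The second is the exponent that one instance can force at all large times.

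### 1.1 Prior work

Kleinberg, Slivkins and Upfal [13] characterized the first exponent by the max-min-covering dimension, $\mathtt{MaxMinCOV}$, whose definition we recall in Section 3.

**Theorem 1.1** ([13]). *If $X$ is uncountable and $d=\mathtt{MaxMinCOV}(X)$, then $\overline\gamma(X)=\frac{d+1}{d+2}$, read as $1$ when $d=\infty$.*

Their lower bound hides a needle in a haystack, then a much smaller needle inside the first, and so on. Each needle makes regret large around one time scale. These scales may be very far apart, and the argument gives no comparable bound between them.

### 1.2 Present scope

We study three questions.

**(Q1)** Can the lower bound in Theorem 1.1 be made to hold at all large times?

**(Q2)** Which spaces admit regret close to $\sqrt t$ infinitely often on every instance? Which admit some exponent below $1$?

**(Q3)** Can one algorithm be optimal for both exponents?

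### 1.3 Our contributions

Let $h$ denote the Hausdorff dimension of $X$. Our main result answers (Q2).

**Theorem 1.2.** *For every compact metric space $X$:*

- *(a) If $h\le\frac12$, some algorithm has $\underline\gamma(\mathcal A)\le\frac12$. If moreover $h>0$, then $\underline\gamma(X)=\frac12$.*
- *(b) If $\frac12<h<\infty$, then $\frac12<\underline\gamma(X)<1$.*
- *(c) If $h=\infty$, then $\underline\gamma(X)=1$.*

For example, the Cantor set with ratio $1/4$ falls under (a), and the middle-thirds Cantor set falls under (b).

**Quantitative bounds.** For $\gamma\in[\frac12,1)$, define $\rho\ge0$ by $\gamma=\frac{\rho+1}{\rho+2}$, and let
$$H(\gamma)=\frac{\gamma^2}{1-\gamma},\qquad M(\gamma)=H+\rho+2\sqrt{\rho H},\qquad L(\gamma)=H+\rho+2\sqrt{\rho(\rho+1)}.$$
Each of $H,M,L$ increases continuously from $\frac12$ to $\infty$. Also $H=\rho+1-\gamma$, which gives $\rho<H\le M\le L<M+1$. Theorem 1.2 follows from the next two theorems.

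**Theorem 1.3.** *Let $\gamma\in[\frac12,1)$.*

- *(a) If $h\le H(\gamma)$, some algorithm has $\underline\gamma(\mathcal A)\le\gamma$.*
- *(b) If $\mathtt{MaxMinCOV}(X)<d\le M(\gamma)$, some algorithm has $\underline\gamma(\mathcal A)\le\gamma$ and $\overline\gamma(\mathcal A)\le\max(\gamma,\,1-\frac{\gamma}{d+1})$.*

**Theorem 1.4.** *Let $\gamma\in(\frac12,1)$.*

- *(a) If $h>L(\gamma)$, then for every algorithm there is an instance with $R(t)\ge t^\gamma/8$ for all large $t$.*
- *(b) If $h>0$, then $\underline\gamma(X)\ge\frac12$.*
- *(c) There is a compact metric space with $h=H(\gamma)$ and $\underline\gamma(X)=\gamma$.*

Thus, among spaces of a given finite Hausdorff dimension $h\ge\frac12$, the largest value of $\underline\gamma(X)$ is exactly the positive root of $\gamma^2=h(1-\gamma)$.

Since $H>\rho$ and $h\le\mathtt{MaxMinCOV}(X)$, the answer to (Q1) is negative: $\underline\gamma(X)<\overline\gamma(X)$ whenever $0<\mathtt{MaxMinCOV}(X)<\infty$. The table gives some examples, with cubes carrying the $\ell_\infty$ metric.

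| Space | $\overline\gamma(X)$, from [13] | $\underline\gamma(X)$ |
|---|---|---|
| Cantor set with ratio $1/4$ | $3/5$ | $1/2$ |
| $[0,1]$ | $2/3$ | in $[0.5105,\,0.5162]$ |
| $[0,1]^2$ | $3/4$ | in $[0.552,\,0.567]$ |
| $[0,1]^{10}$ | $11/12$ | in $[0.762,\,0.773]$ |
| $[0,1]^d$, $d\to\infty$ | $1-(1+o(1))/d$ | $1-(4+o(1))/d$ |

**The price of good times.** For (Q3) we obtain a trade-off.

**Theorem 1.5.** *If $0<h<\infty$, every algorithm satisfies*
$$\overline\gamma(\mathcal A)\ge1-\frac{\underline\gamma(\mathcal A)}{h+1}.$$

Suppose that $h=\mathtt{MaxMinCOV}(X)$, as for cubes. By Theorem 1.3(b), this trade-off is tight for every target $\gamma\le\frac{h+1}{h+2}$ with $M(\gamma)>h$. It also shows that an algorithm attaining the exponent of Theorem 1.1 must have $\underline\gamma(\mathcal A)=\frac{h+1}{h+2}$.

### 1.4 Discussion

**Intuition.** Hiding a needle uses up measure, because afterwards the near-optimal arms occupy a small part of the haystack. An instance that is always hard must keep spending measure, and the Hausdorff dimension limits how fast it can do so.

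The threshold $\frac12$ arises as follows. An algorithm with regret $\sqrt t$ can inspect about $\sqrt t$ visibly bad regions. A tall needle hidden among slightly more regions causes regret of order $t$. This keeps regret above the square-root curve until time $t^2$, when the relevant distance scale is $1/t$. So a factor $\sqrt t$ of measure pays for a factor $t$ of scale.

**Limitations.** We do not determine $\underline\gamma(X)$ for every space; in particular, a small gap remains for cubes. As in [13], an algorithm is a measurable decision rule, and we do not consider computation.

**Map of the paper.** Sections 2 and 3 cover related work and preliminaries. Sections 4, 5 and 6 prove Theorems 1.3, 1.4 and 1.5, respectively.

## 2 Related work

**Lower bounds on a fixed instance.** The minimax exponent $2/3$ on $[0,1]$ is due to Kleinberg [12]. Lower bounds that fix the instance and apply to all algorithms are customarily proved for infinitely many $t$. This is so in [13], in statistical learning [1, 5], and in recent work on pricing [6]. The instance-dependent lower bounds of Lai and Robbins [14], Magureanu et al. [16], and Potfer and Perchet [18] are not limited to a subsequence. However, they apply only to algorithms that satisfy a prescribed guarantee on all instances at all large times. Theorem 1.5 shows that such a restriction can change the answer.

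**Techniques.** Our algorithm combines zooming with quotas [13] and random sampling of arms, as in infinitely many-armed bandits [4, 20]. Using fewer arms as accuracy increases, while carrying earlier findings forward, is an idea of Hadiji [8]; Zhu and Nowak [21] use it with random subsets. The measure of the near-optimal arms also appears in the bounds of [9, 18].

Our lower bounds use the change-of-measure argument of Auer et al. [3]. Hiding a needle in a region that looks suboptimal is the device of Locatelli and Carpentier [15]. The curve in Theorem 1.5 is the one that arises in [8, 15] as the cost of adapting to unknown smoothness.

**Dimensionality notions.** Hausdorff and packing dimension are classically related to lower and upper limits of local dimensions of measures [7, 19]. They also correspond to occasional and eventual success of betting strategies [2]. For general metric spaces we rely on the ultrametric skeleton theorem of Mendel and Naor [17].

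## 3 Preliminaries

Write $\mu^*=\max\mu$, and call $\Delta(x)=\mu^*-\mu(x)$ the *gap* of $x$. Balls $B(x,r)$ are closed. Given $\gamma$, set $\kappa=\gamma/(1-\gamma)$. Then
$$\kappa=\rho+1=\gamma(\kappa+1),\qquad H=\gamma\kappa.$$

The covering dimension of $Y\subset X$ is $\mathtt{COV}(Y)=\limsup_{r\to0}\log N_r(Y)/\log(1/r)$, where $N_r$ is the covering number. The max-min-covering dimension is
$$\mathtt{MaxMinCOV}(X)=\sup_{\emptyset\ne Y\subset X}\ \inf\{\mathtt{COV}(U):U\text{ nonempty and open in }Y\}.$$
The Hausdorff dimension is the infimum of those $b>0$ for which $X$ has countable covers by balls of positive radii $r_i$ with $\sum r_i^b$ arbitrarily small.

The next lemma is standard in fractal geometry.

**Lemma 3.1.**

- *(a) If $h<\infty$, there is a probability measure $\nu$ on a countable subset of $X$ such that $\liminf_{s\to\infty}-\frac1s\log_2\nu(B(x,2^{-s}))\le h$ for every $x\in X$.*
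- *(b) If $\mathtt{MaxMinCOV}(X)<d$, then $X$ is a union of sets $Y_1,Y_2,\dots$ with $\mathtt{COV}(Y_j)<d$. For each $j$ there are a constant $c_j$ and a probability measure $\nu_j$ on a countable subset of $Y_j$ such that $\nu_j(B(x,2^{-s}))\ge2^{-ds-c_j}$ for all $x\in Y_j$ and all integers $s\ge1$.*

*Proof.* (a) For each $k\ge1$, take a cover with $\sum_i r_{k,i}^{h+1/k}\le2^{-k}$, and put mass $r_{k,i}^{h+1/k}$ at the center of each ball. The total mass is at most $1$, so normalizing only increases it. For each $x$ and $k$ we get $\nu(B(x,r))\ge r^{h+1/k}$ for some $r\le2^{-k/(h+1)}$.

(b) Let $O$ be the union of all open sets that are covered by countably many sets of covering dimension below $d$. By the Lindelöf property, $O$ is itself such a set. If $X\setminus O$ were nonempty, it would have a nonempty relatively open subset $O'\setminus O$ of covering dimension below $d$, with $O'$ open. Then $O'\subset O$, a contradiction. This gives the sets $Y_j$.

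For each $s$, put mass $2^{-ds}$ on each point of a $2^{-s}$-net of $Y_j$. The total is finite because $\mathtt{COV}(Y_j)<d$. Normalize. ∎

Part (b) also shows that $h\le\mathtt{MaxMinCOV}(X)$. For the lower bounds we use two published results about compact metric spaces.

- *Frostman's lemma* (Howroyd [10]). If $0<b<h$, there are a constant $C$ and a Borel probability measure $\sigma_0$ with $\sigma_0(B(x,r))\le Cr^b$ for all $x,r$.
- *Ultrametric skeletons* [17, Theorem 1.1]. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every Borel probability measure $\sigma_0$ on $X$, there are a compact $S\subset X$, an ultrametric $\mathcal U$ on $S$ with $\mathcal D\le\mathcal U\le C_\varepsilon\mathcal D$, and a Borel probability measure $\sigma$ on $S$ with $\sigma(B(x,r))\le\sigma_0(B(x,C_\varepsilon r))^{1-\varepsilon}$ for all $x,r$.

**Lemma 3.2.** *Let $0<d<h$. There are $\eta_0\in(0,1)$, a compact $S\subset X$ and a Borel probability measure $\sigma$ on $S$ such that, for all small $a>0$:*

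- *(a) $S$ has a finite Borel partition into sets, called $a$-cells, of measure at most $a^d$ and at mutual distance at least $a^{1-\eta_0}$.*
- *(b) Suppose $W\subset S$ is Borel, $p_1,\dots,p_K\ge a^d$, and $2\sum p_i\le\sigma(W)$. Then $W$ contains Borel sets $W_1,\dots,W_K$ with $\sigma(W_i)\ge p_i$, at mutual distance at least $a^{1-\eta_0}$.*

*Proof.* Combining the two results gives $\sigma(B(x,r))=O(r^{d'})$ for some $d'>d$. Choose $\eta_0$ with $(1-\eta_0)d'>d$. The $\mathcal U$-balls of radius $C_\varepsilon a^{1-\eta_0}$ form the required partition. For (b), build each $W_i$ by collecting intersections of $W$ with unused cells until its measure reaches $p_i$. This uses measure less than $2p_i$. ∎

## 4 Zooming with random activation: proof of Theorem 1.3

The algorithm is parameterized by $\kappa\ge1$ and by probability measures $\nu_1,\nu_2,\dots$. For part (a), all of them equal the measure of Lemma 3.1(a). For part (b), they are the measures of Lemma 3.1(b). Write $r_s=2^{-s}$.

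> **Phase $n=1,2,\dots$** lasts $T_n=\lceil6n^52^{(\kappa+1)n}\rceil$ rounds. For each $j\le n$, draw an infinite i.i.d. *list* of arms from $\nu_j$. Let $U_0=X$, and let $y_0$ be any arm. For each *level* $s=1,\dots,n$, do the following.
>
> 1. *Activation.* Scan each list from its beginning. Activate an entry if it lies in $U_{s-1}$ and is more than $r_s$ away from every entry activated from this list at this level. Activate at most $Q_s=\lceil n^22^{\kappa n-s}\rceil$ entries per list. Also activate $y_{s-1}$.
> 2. *Sampling.* Play each arm activated at this level $n^24^s$ times, and compute its average over these plays. Let $y_s$ be an arm with the highest average.
> 3. *Elimination.* An arm *survives* if its average is within $5r_s$ of the highest. Let $U_s$ be the union of the balls of radius $3r_s$ around the survivors.
>
> Play $y_n$ for the rest of the phase.

Level $s$ takes at most $(nQ_s+1)n^24^s\le3n^52^{\kappa n+s}$ rounds, so all levels fit into the phase. Every arm played at level $s$ lies in $U_{s-1}$.

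Fix an instance and an optimal arm $x^*$. In part (a), let $j=1$ and $b(s)=\infty$. In part (b), choose $j$ with $x^*\in Y_j$ and let $b(s)=ds+c_j$. In both cases $\nu_j(B(z,r_s))\ge2^{-b(s)}$ for every atom $z$ of $\nu_j$. For integers $s$, define
$$G_s=\{x:\Delta(x)\le r_s\},\qquad V(s)=-\log_2\nu_j(G_s),\qquad\beta=\liminf_{s\to\infty}V(s)/s.$$
Since $B(x^*,r_s)\subset G_s$, we have $\beta\le h$ in part (a) and $\beta\le d$ in part (b). The function $V$ is nonnegative and nondecreasing, and hence finite.

### 4.1 Analysis of one phase

Call $\ell\in\{0,\dots,n\}$ *reachable* in phase $n$ if
$$\kappa n-s+V(s-5)\ \ge\ \min\{V(\ell),\,b(s)\}\qquad\text{for all }1\le s\le\ell.\tag{1}$$
Let $\ell(n)$ be the largest reachable value, and put $e(n)=(\kappa+1)n-\ell(n)$. These quantities are deterministic.

**Lemma 4.1.** *The expected regret of each phase $n\ge j$ is $O(n^62^{e(n)})$.*

*Proof.* Let $\ell=\ell(n)$. The claim is trivial if $\ell=0$. Otherwise, let $z$ be the first entry of list $j$ that lies in $G_\ell$. Call the phase *clean* if:

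- (i) at each level $s$, all averages are within $r_s$ of their means;
- (ii) for each $s\le\ell$, one of the first $Q_s$ entries of list $j$ that lie in $G_{s-5}$ is within $r_s$ of $z$.

By Hoeffding's inequality, (i) fails with probability at most $2T_ne^{-2n^2}$.

Suppose (ii) fails at $s$. Then none of those $Q_s$ entries lies in $G_\ell$. So $z$ equals the first later entry $z'$ in $G_\ell$, and $z'$ is independent of those entries. All of them must miss $G_\ell\cup B(z',r_s)$, which is a subset of $G_{s-5}$. By (1), this subset has relative measure at least $2^{s-\kappa n}$. The probability of this failure is therefore at most $\exp(-Q_s2^{s-\kappa n})\le e^{-n^2}$. Hence the event that the phase is not clean contributes $O(1)$ to the expected regret.

In a clean phase, we show by induction that
$$B(z,r_{s+1})\subset U_s\subset G_{s-4}\qquad(0\le s\le\ell).\tag{2}$$
This is trivial for $s=0$. Assume it for $s-1$. The entry provided by (ii) lies in $U_{s-1}$. Since $U_{s-1}\subset G_{s-5}$, the quota is not exhausted when the scan reaches this entry. So some activated arm $x$ is within $2r_s$ of $z$, and $\Delta(x)\le3r_s$.

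The average of $x$ is at least $\mu^*-4r_s$, and no average exceeds $\mu^*+r_s$. Hence $x$ survives, which gives the first inclusion. Every survivor has average at least $\mu^*-9r_s$, and so has gap at most $10r_s$. All gaps in $U_s$ are then at most $13r_s$, which gives the second inclusion.

For $s>\ell$, the arm $y_{s-1}$ is activated at level $s$, so $\Delta(y_s)\le\Delta(y_{s-1})+2r_s$. Thus $\Delta(y_s)\le12r_\ell$ for all $s\ge\ell$. For such $s$, every arm in $U_s$ has gap at most $\Delta(y_s)+10r_s\le22r_\ell$.

By (2), each level $s\le\ell$ costs at most $32r_s\cdot3n^52^{\kappa n+s}=96n^52^{\kappa n}$. The rest of the phase costs at most $22r_\ell T_n$. The lemma follows because $e(n)\ge\kappa n$. ∎

### 4.2 Infinitely many good times

One cheap phase is not enough, since the regret of earlier phases also counts. The next lemma controls all of them together.

**Lemma 4.2.** *Let $N\to\infty$ along a sequence with $V(N)/N\to\beta$. Then $\max_{n\le N}e(n)\le(\kappa+o(1))N$.*

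*Proof.* Suppose not. Then for some $\varepsilon>0$ and infinitely many of these $N$, there is $n\le N$ with $e(n)\ge(\kappa+\varepsilon)N$. This forces $\ell(n)<n$, so $\ell(n)+1$ violates (1). Hence there is $1\le s\le\ell(n)+1\le N$ with
$$\kappa n-s+V(s-5)<\min\{V(N),\,b(s)\}.\tag{3}$$
The lower bound on $e(n)$ also gives
$$\kappa n=\gamma(\kappa+1)n\ge\gamma\big((\kappa+\varepsilon)N+s-1\big).$$

Pass to a subsequence on which $s/N\to y\in[0,1]$. By the definition of $\beta$, we have $\liminf V(s-5)/N\ge\beta y$. Put
$$\phi=\gamma(\kappa+\varepsilon)-(1-\gamma)y=\gamma\varepsilon+H(1-y)+\rho y>0.$$
Dividing (3) by $N$ yields $\phi+\beta y\le\beta$. Thus $y<1$ and $\beta\ge\phi/(1-y)>H$. In part (a), this contradicts $\beta\le h\le H$.

In part (b), (3) also yields $\phi+\beta y\le dy$. Thus $y>0$, and
$$d\ \ge\ \frac\phi y+\frac\phi{1-y}\ =\ \frac{\phi}{y(1-y)}\ >\ \frac Hy+\frac\rho{1-y}\ \ge\ \big(\sqrt H+\sqrt\rho\big)^2=M,$$
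where the last inequality is Cauchy–Schwarz. This contradicts $d\le M$. ∎

*Proof of Theorem 1.3.* Phase $N$ ends at time $2^{(\kappa+1+o(1))N}$. By the two lemmas, the regret at that time is at most $2^{(\kappa+o(1))N}$ along a subsequence. So $\underline\gamma(\mathcal A)\le\gamma$.

In part (b), every $\ell\le n$ with $(d+1)\ell+c_j\le\kappa n$ is reachable. Hence $e(n)\le\max(\kappa,\ \kappa+1-\frac\kappa{d+1})\,n+O(1)$ for all $n$. Lemma 4.1 then gives the bound on $\overline\gamma(\mathcal A)$. ∎

## 5 Lower bounds at all times: proof of Theorem 1.4

From now on we fix an algorithm and use 0-1 payoffs with means in $[\frac14,\frac34]$. Let $\hat R_\mu(t)$ be the sum of the gaps, under $\mu$, of the first $t$ arms played. Then $R(t)=\mathbb E_\mu\hat R_\mu(t)$.

Each construction has a small parameter $\eta\in(0,1)$. Sets are *$a$-separated* if their mutual distances are at least $a^{1-\eta}$. For nonempty $W$, define the *bump*
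$$F_{W,a}(x)=\max\{0,\ 1-2a^{\eta-1}\mathcal D(x,W)\}.$$
Its *support* is the set where it is positive. Bumps of $a$-separated sets have disjoint supports, and $aF_{W,a}$ is $2a^\eta$-Lipschitz.

### 5.1 Hiding needles and passing to the limit

**Lemma 5.1.** *Let $N_1,\dots,N_K$ be disjoint Borel sets. Suppose that $|\mu_i-\mu|\le3a$ everywhere and $\mu_i=\mu$ outside $N_i$. Let $\tau$ be a bounded stopping time, and let $n_i$ count the plays in $N_i$ up to time $\tau$. If $\mathbb E_\mu\sum_in_i\le2Ka^{2\eta-2}$, then there is an index $i$ such that*
$$\Pr\nolimits_{\mu_i}\big[\mathcal E\text{ and }n_i\le a^{-2}/2\big]\ \ge\ \Pr\nolimits_\mu[\mathcal E]-11a^\eta$$
*for every event $\mathcal E$ determined by the history up to time $\tau$.*

*Proof.* Choose $i$ with $\mathbb E_\mu n_i\le2a^{2\eta-2}$. The KL-divergence between Bernoulli laws with means $p,q$ is at most $(p-q)^2/(q(1-q))$, which here is at most $48a^2$. By the chain rule for stopped histories (see [11]), the two laws of the history up to $\tau$ have divergence at most $96a^{2\eta}$. By Pinsker's inequality, their total variation distance is at most $7a^\eta$. Finally, $\Pr_\mu[n_i>a^{-2}/2]\le4a^{2\eta}$ by Markov's inequality. ∎

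A *state* is a triple $(\mu,W,a)$ in which $a\in(0,1)$, $W$ is nonempty, and every arm of $W$ is optimal for $\mu$. A state $(\mu+g,W',a')$ *refines* it if $W'\subset W$ and $g$ is a $6a^\eta$-Lipschitz function with values in $[0,2a]$ that is maximal on all of $W'$. A refinement changes $\Delta$ to $\Delta+\max g-g$, so no gap decreases.

**Lemma 5.2.** *Let $(\mu_k,W_k,a_k)$ be successive refinements with $\mu_0\equiv\frac12$ and $\sum_ka_k^\eta\le\frac1{200}$. Let $\gamma\in(0,1)$ and $t_k\uparrow\infty$. Suppose that for every $k$:*

- *(i) the laws of the first $\lfloor t_k\rfloor$ rounds under $\mu_k$ and $\mu_{k+1}$ are within total variation distance $22a_k^\eta$;*
- *(ii) $\Pr_{\mu_{k+1}}[\hat R_{\mu_{k+1}}(t)\ge t^\gamma/2]\ge\frac38$ for every integer $t\in[t_k,t_{k+1}]$.*

*Then $\mu=\lim\mu_k$ is an instance with $R(t)\ge t^\gamma/8$ for all $t\ge t_0$.*

*Proof.* The limit is uniform, is $1$-Lipschitz, and has values in $[\frac12,\frac34]$. Fix an integer $t\in[t_k,t_{k+1}]$. By (i) and uniform convergence, the laws of the first $t$ rounds under $\mu_{k+1}$ and $\mu$ are within distance $\frac{22}{200}<\frac18$. Also $\hat R_\mu\ge\hat R_{\mu_{k+1}}$ on every history. So $\Pr_\mu[\hat R_\mu(t)\ge t^\gamma/2]\ge\frac14$. ∎

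### 5.2 Warm-up: positive dimension

*Proof of Theorem 1.4(b).* Fix $d\in(0,h)$ and $\delta\in(0,1)$, and apply Lemma 3.2. Take $\eta<\min(\eta_0,\delta d/4)$, a small $a_0$, and $W_0=S$. Set $a_{k+1}=a_k^{1+\delta}$ and $t_k=a_k^{-2}$. We maintain the invariant $\sigma(W_k)\ge a_k^{d/2}$.

In a state $(\mu,W,a)$, Lemma 3.2(b) gives $\lceil a^{-2\eta}\rceil$ subsets $W'\subset W$ that are $a$-separated and have measure at least $a^{(1+\delta)d/2}$. Apply Lemma 5.1 to the functions $\mu+aF_{W',a}$ with $\tau=\lceil a^{-2}\rceil$, and let the selected function and set define the next state.

With probability at least $1-11a^\eta$, at least $a^{-2}/2$ of the first $\tau$ plays have gap at least $a$. So Lemma 5.2 applies with exponent $1/(2+2\delta)$. Let $\delta\to0$. ∎

### 5.3 Bait trees

To go beyond $\frac12$, the instance must react to the algorithm. We first raise one set, the *bait*, so that exploring anywhere else incurs regret. If the algorithm keeps exploring, it pays for doing so. If it settles on the bait, we place a taller needle where it has not looked.

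Fix $\gamma\in(\frac12,1)$, so that $\kappa>1$. Define
$$J(u)=\frac{(\kappa+1)u-1}{\kappa}=1+\frac{u-1}\gamma.$$

**Definition 5.3.** A *bait tree* for $\gamma$ has parameters $\eta$ and $1<u_0<\dots<u_q=J(u_0)$, with $u_{m+1}-u_m\le\eta/\kappa$. It is a rooted tree whose nodes are pairs $(W,a)$, consisting of a nonempty set $W\subset X$ and a *scale* $a\in(0,1)$. Each node satisfies the following.

- For each $m=0,\dots,q-1$, it has $K_m(a)=\lceil a^{1-\kappa u_m-3\eta}\rceil+1$ children of *type* $m$, each of scale $a^{J(u_m)}$.
- The sets of all its children are $a$-separated subsets of $W$.

**Lemma 5.4.** *If $X$ has a bait tree for $\gamma$, then for every algorithm there is an instance with $R(t)\ge t^\gamma/8$ for all large $t$.*

*Proof.* Passing to a subtree, we may assume that $\sum a_k^\eta\le\frac1{200}$ along every path. We descend the tree and verify the hypotheses of Lemma 5.2 with $t_k=a_k^{-(\kappa+1)}$.

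Let $(\mu,W,a)$ be the current state. Write $t(u)=a^{-(\kappa+1)u}$, so that $t(u)^\gamma=a^{-\kappa u}$. The current value of $t_k$ is $t(1)$. If we move to a child of type $m$, the next value is $t(J(u_m))$. Note that
$$t\ge t(1)\quad\Longrightarrow\quad t\ge a^{-2}\ \text{ and }\ at\ge t^\gamma.\tag{4}$$

*Placing the bait.* Let $T=\lceil a^{-1-\kappa u_0}\rceil$. Then $t(1)\le T\le2K_0(a)\,a^{2\eta-2}$. Apply Lemma 5.1 with $\tau=T$ to the functions obtained by adding $a$ times the bump of a child of type $0$. It selects a child $W^\flat$ and the function $\mu^\flat=\mu+aF_{W^\flat,a}$.

Let $Z(t)$ count the plays outside the support of this bump in the first $t$ rounds. Each such play has gap at least $a$ under $\mu^\flat$. Call an integer $t$ *costly* if
$$\Pr\nolimits_{\mu^\flat}[aZ(t)\ge t^\gamma/2]\ge\tfrac12.$$
By Lemma 5.1 and (4), with $\mu^\flat$-probability at least $1-11a^\eta$ we have $Z(t)\ge\min(t,T)/2$ for all $t\ge t(1)$. Since $aT\ge t(u_0)^\gamma$, every integer in $[t(1),t(u_0)]$ is costly.

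*Case 1: every integer in $[t(u_0),t(u_q)]$ is costly.* Move to the state $(\mu^\flat,W^\flat,a^{J(u_0)})$. Condition (i) holds because $T\ge t(1)$. Condition (ii) holds because $u_q=J(u_0)$.

*Case 2: some integer $t^*\in[t(u_m),t(u_{m+1})]$ is not costly.* Let $\tau$ be the first time at which $aZ(\tau)\ge(t^*)^\gamma$, or $t^*$ if that comes earlier. Then $\Pr_{\mu^\flat}[\tau=t^*]\ge\frac12$. On every history,
$$\tau\ge\min\{t^*,\ (t^*)^\gamma/a\}\ge t(1)$$
and
$$Z(\tau)\le\lceil(t^*)^\gamma/a\rceil\le2a^{-1-\kappa u_m-\eta}\le2\big(K_m(a)-1\big)a^{2\eta-2}.$$

Plays in the supports of the other children's bumps are counted by $Z$. So Lemma 5.1 applies to the base function $\mu^\flat$ and the functions $\mu^\flat+2aF_{W',a}$, where $W'\ne W^\flat$ ranges over the children of type $m$. Let it select $W'$ and $\mu'$, and move to the state $(\mu',W',a^{J(u_m)})$. This is a refinement, because the two bumps have disjoint supports. Condition (i) follows from the two applications of Lemma 5.1.

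Under $\mu'$, every arm outside the support of $F_{W',a}$ has gap at least $a$. With probability at least $\frac12-11a^\eta\ge\frac38$, we have $\tau=t^*$ and at most $a^{-2}/2$ of the first $t^*$ plays lie in this support. On that event,
$$\hat R_{\mu'}(t)\ge\tfrac12\,a\min(t,t^*)\qquad\text{for all }t\ge t(1).$$
Condition (ii) now follows from (4) and from $at^*\ge a^{1-(\kappa+1)u_m}=t(J(u_m))^\gamma$. ∎

### 5.4 Constructing bait trees

Choose $\theta>0$ and $\beta>H+\rho/\theta$. Set $u_0=1+\gamma\theta$, so that $u_q=1+\theta$. The affine function
$$\psi(u)=\beta\,(J(u)-1)-(\kappa u-1)$$
satisfies $\psi(1)=-\rho<0$ and $\psi(u_0)=\beta\theta-\rho-H\theta>0$, so it is increasing. Take $\eta<\psi(u_0)/3$ and fix any admissible $u_1,\dots,u_{q-1}$. Then, for all small $a$,
$$\sum_mK_m(a)\,a^{\beta J(u_m)}\ \le\ 3q\,a^{\beta+\psi(u_0)-3\eta}\ \le\ a^\beta/4.\tag{5}$$

*Proof of Theorem 1.4(a).* Take $\theta=\sqrt{\rho/\kappa}$. Then $H+\rho/\theta+\rho+\kappa\theta=L<h$, so we can choose $\beta$ as above and $d$ with
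$$\beta+\rho+\kappa\theta<d<h.$$
Apply Lemma 3.2 with this $d$. In choosing $\eta$, require also that $\eta\le\eta_0$ and $3\eta<d-\beta-\rho-\kappa\theta$. Since $\kappa u_m-1\le\rho+\kappa\theta$, for all small $a$ we have
$$\sum_mK_m(a)\,a^d\le a^\beta/4.\tag{6}$$

Start from the root $(S,a_0)$ with $a_0$ small, and maintain the invariant $\sigma(W)\ge a^\beta$. By (5) and (6), Lemma 3.2(b) supplies all children of a node $(W,a)$, where each child of type $m$ has measure at least $a^d+a^{\beta J(u_m)}$. This preserves the invariant. So $X$ has a bait tree, and Lemma 5.4 applies. ∎

*Proof of Theorem 1.4(c).* First fix any $b>H(\gamma)$. Choose $\theta$ large, and then $\beta$ and $\eta$ as above with $\beta/(1-\eta)\le b$. Form an abstract tree with the degrees and scales of Definition 5.3 and a small root scale.

Consider the space of infinite paths from the root, in which two paths are at distance $a^{1-\eta}$ if their last common node has scale $a$. This is a compact ultrametric space, and its diameter can be made arbitrarily small. Assigning to each node the set of paths through it gives a bait tree for $\gamma$. By (5), the scales of the nodes at depth $k$ satisfy $\sum a^\beta\le4^{-k}$. So the Hausdorff dimension is at most $\beta/(1-\eta)\le b$.

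Now take $\frac12<\gamma_1<\gamma_2<\cdots$ tending to $\gamma$. Apply this construction to $\gamma_k$ with $b=H(\gamma)$, obtaining a space $X_k$ of diameter at most $2^{-k}$. Let $X$ be the disjoint union of these spaces and one further point, which is given index $\infty$. Put points with different indices $k,k'$ at distance $2^{-\min(k,k')}$.

Then $X$ is compact and $h\le H(\gamma)$. It has a bait tree for each $\gamma_k$, so $\underline\gamma(X)\ge\gamma$ by Lemma 5.4. By Theorem 1.3(a), both inequalities are equalities. ∎

## 6 The price of good times: proof of Theorem 1.5

If $\underline\gamma(\mathcal A)\ge\frac{h+1}{h+2}$, the theorem follows from $\overline\gamma(\mathcal A)\ge\underline\gamma(\mathcal A)$. Otherwise, take any $d\in(0,h)$ and $\gamma$ with $\underline\gamma(\mathcal A)<\gamma<\frac{d+1}{d+2}$. It suffices to show that $\overline\gamma(\mathcal A)\ge1-\frac\gamma{d+1}$.

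Apply Lemma 3.2 with some $d'\in(d,h)$, and let $\eta=\min(\eta_0,(d'-d)/3)$.

**Claim 6.1.** *Let $\mu$ be $\frac12$-Lipschitz, with values in $[\frac12,\frac58]$, and maximal on a Borel set $W\subset S$ of positive measure. For each $\zeta\in(0,\frac18)$ there is a $\zeta$-Lipschitz function $g$ with values in $[0,\zeta]$ such that:*

- *$\mu+g$ is maximal on a Borel subset of $S$ of positive measure;*
- *on $\mu+g$, we have $R(t)\ge\frac18t^{1-\gamma/(d+1)}$ for some $t\ge1/\zeta$.*

*Proof.* We cannot predict the algorithm's good times, so we prepare a haystack at every small scale. Let $a_k=2^{-k}$ and $K_k=\lceil a_k^{-d-2\eta}\rceil$. Any $K_k$ of the $a_k$-cells have total measure at most $2a_k^\eta$. Take $k_0$ large, so that in particular $\sum_{k\ge k_0}2a_k^\eta<\sigma(W)/2$.

Let $W_{k_0-1}=W$. For $k\ge k_0$, choose $K_k$ of the $a_k$-cells that meet $W_{k-1}$ in positive measure. Call these intersections the *$k$-needles*, and delete them from $W_{k-1}$ to obtain $W_k$. The measure always stays above $\sigma(W)/2$, so enough cells exist and $\bigcap W_k$ is nonempty. Define
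$$\mu^\flat=\mu+\sum_{k\ge k_0}a_kF_{W_k,a_k}.$$
For large $k_0$ this is a valid instance, with maximum $\mu^*+\sum_{k\ge k_0} a_k$. If $Y$ is a $k$-needle, all terms of index at least $k$ vanish on the support of $F_{Y,a_k}$. So the gap of $\mu^\flat$ is at least $2a_k$ on this support, and exactly $2a_k$ on $Y$.

Since $\underline\gamma(\mathcal A)<\gamma$, there are arbitrarily large $t$ with $R(t)\le t^\gamma$ on $\mu^\flat$. Given such a $t$, let $k$ be least with $a_k^{-(d+1)}\ge t^\gamma$, and put $a=a_k$. For large $t$ we have $k\ge k_0$ and $a\ge\frac12t^{-\gamma/(d+1)}$. We also have $t\ge a^{-2}$, because $2\gamma<d+1$.

Under $\mu^\flat$, the expected number of plays up to time $t$ in the supports of the $k$-needles' bumps is at most
$$t^\gamma/(2a)\le a^{-d-2}\le K_ka^{2\eta-2}.$$
Apply Lemma 5.1 with $\tau=t$ to the functions $\mu^\flat+3aF_{Y,a}$, and let $\mu+g$ be the selected one. It is maximal on its needle $Y$, and every arm outside the support of $F_{Y,a}$ has gap at least $a$. With probability at least $\frac12$, at least half of the first $t$ plays are on such arms. So
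$$R(t)\ge at/4\ge\tfrac18t^{1-\gamma/(d+1)}.$$
The bounds on $g$ hold once $k_0$ is large enough. ∎

Start from $\mu\equiv\frac12$ and apply the claim repeatedly, with $\sum\zeta_i<\frac18$, to obtain times $t_i\to\infty$. For fixed $t$, regret is continuous in $\mu$ with respect to the supremum norm. We may therefore choose the later values of $\zeta$ so small that together they reduce $R(t_i)$ by at most half. The limit instance has $R(t_i)\ge\frac1{16}t_i^{1-\gamma/(d+1)}$ for every $i$, which proves Theorem 1.5. ∎

## 7 Conclusions

The max-min-covering dimension determines how hard a Lipschitz bandit can be infinitely often. The Hausdorff dimension determines whether the exponent that can be forced at all times exceeds $\frac12$, and whether it reaches $1$. Three questions remain.

First, what is the exact value of $\underline\gamma([0,1])$? Our algorithm exploits its best arm in every phase, and it may gain by skipping some of these periods.

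Second, Theorem 1.4(c) gives a space of Hausdorff dimension $1$ with $\underline\gamma(X)=(\sqrt5-1)/2$, which exceeds the value for the interval. A formula for $\underline\gamma(X)$ on all spaces therefore needs a finer invariant.

Third, which exponents below $\frac12$ occur for uncountable spaces of Hausdorff dimension zero?
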